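# A Direct Proof that Independent Tiers Are Efficiently Learnable

Claude

*Autonomous unpublished manuscript*

## Abstract

Burness and McMullin (2021a) proposed an algorithm that identifies the canonical tiers of a total strongly target-specified OMTSL$_2$ function in polynomial time and data. We give a short, self-contained proof of this result. The algorithm never deletes a symbol that belongs to a valid tier, and a two-case induction shows that the symbols it keeps form a valid tier. Its output is therefore the largest valid tier, and no prior structure theory of tiers is needed. One line of the published pseudocode omits a condition on which the published proof relies. We restore the condition and show that the theorem is false without it. The function class, the characteristic sets and the tier induction loop are unchanged.

**Keywords:** grammatical inference; subregular functions; tiers; characteristic sets

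## 1. Introduction

In an Output Strictly Local function, what is written next depends on the current input symbol and the last few output symbols (Chandlee et al., 2015). Long-distance phonological processes fit this description once the output is projected onto a *tier*, a subset of the alphabet (Heinz et al., 2011; Burness and McMullin, 2019). Simultaneous processes may call for several tiers (Burness and McMullin, 2020). For windows of size 2, Burness and McMullin (2019) showed how to learn a single tier from positive data. Burness and McMullin (2021a) extended the method to the *strongly target-specified* functions, in which each input symbol consults one tier of its own. Their main result, Theorem 18, states that the algorithm `get_tiers` identifies the canonical tiers of every such total function in polynomial time and data.

Their proof first establishes that a largest tier exists, then shows that each of its proper supersets can be refuted, and finally argues that the sample supplies the refutations. This paper dispenses with the first two steps. We check directly that the output of the algorithm is a valid tier containing all other valid tiers. The existence of the canonical tier then becomes a consequence of the proof.

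The statement needs one correction. The published proof justifies an estimate at a string $y$ only when the sample contains what it calls a *support* for $y$, and a support includes the output for $y$ itself. The published pseudocode does not check that this output is present. We prove the theorem with the check in place. Proposition 12 shows that without it the algorithm remains correct on prefix-closed samples containing a characteristic set, but fails the general learning criterion.

Sections 2 and 3 fix notation and define the function class. Section 4 reviews the earlier argument and says what we take from it. Section 5 contains the algorithm and the proof, and Section 6 concludes.

## 2. Preliminaries

Let $\Sigma$ and $\Delta$ be finite nonempty alphabets, and let $f:\Sigma^*\to\Delta^*$ be total. The empty string is $\lambda$, and $\ltimes\notin\Sigma$ marks the end of a word. We write $\mathtt{lcp}$ for the longest common prefix of a nonempty set of strings. If $w=uv$, then $u^{-1}w$ denotes $v$. Throughout, $\sigma$ ranges over $\Sigma$ and $x$ over $\Sigma\cup\{\ltimes\}$.

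**Definition 1 Prefix function and contribution** (Chandlee et al., 2015; Burness and McMullin, 2021a)
*The prefix function of $f$ is $f^p(w)=\mathtt{lcp}(f(w\Sigma^*))$. The contributions after $w$ are*

$$\mathtt{cont}_f(\sigma,w)=f^p(w)^{-1}f^p(w\sigma),\qquad \mathtt{cont}_f(\ltimes,w)=f^p(w)^{-1}f(w).$$

**Definition 2 Tails** (Oncina and Garcia, 1991)
*The tails of $w$ form the map $t_w(v)=f^p(w)^{-1}f(wv)$. We write $w\sim w'$ when $t_w=t_{w'}$.*

The definitions give $\mathtt{cont}_f(\ltimes,w)=t_w(\lambda)$, $\mathtt{cont}_f(\sigma,w)=\mathtt{lcp}(t_w(\sigma\Sigma^*))$ and $t_{w\sigma}(v)=\mathtt{cont}_f(\sigma,w)^{-1}t_w(\sigma v)$. Hence, for all $x$ and $\sigma$,

$$w\sim w'\ \Longrightarrow\ \mathtt{cont}_f(x,w)=\mathtt{cont}_f(x,w')\ \text{ and }\ w\sigma\sim w'\sigma. \tag{1}$$

When $\sim$ has finitely many classes, they form the state set $Q$ of the *canonical transducer* $\mathcal M$. This machine starts in $[\lambda]$ and writes $f^p(\lambda)$. On reading $\sigma$ in state $[w]$, it writes $\mathtt{cont}_f(\sigma,w)$ and moves to $[w\sigma]$. If the input ends in $[w]$, it writes $\mathtt{cont}_f(\ltimes,w)$. Its size $m$ is the number of states and transitions plus the total length of these outputs. For $q\in Q$, let $w_q$ be the length-lexicographically first string in $q$.

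A *sample* of $f$ is a finite set $S$ of pairs $(w,f(w))$. Its size $n$ is the number of pairs plus their total length. Identification *in polynomial time and data* (de la Higuera, 1997) requires two things. The learner must run in time polynomial in $n$. Each target must also have a sample of size polynomial in $m$ such that the learner is correct on every sample of the target that contains it.

## 3. Multi-tiered Functions

For $T\subseteq\Delta$, let $\ell_T(w)$ be the last symbol of $f^p(w)$ that lies in $T$, or $\lambda$ if there is none. This is $\mathtt{suff}^1_T(f^p(w))$ in the notation of Burness and McMullin (2021a). Directly from the definition,

$$T\subseteq H\ \text{ and }\ \ell_H(w)\in T\cup\{\lambda\}\ \Longrightarrow\ \ell_T(w)=\ell_H(w). \tag{2}$$

**Definition 3 Output Multi-Tiered Strictly 2-Local functions** (Burness and McMullin, 2020)
*The function $f$ is OMTSL$_2$ if, for some family $\Theta$ of subsets of $\Delta$, we have $w\sim w'$ whenever $\ell_T(w)=\ell_T(w')$ for all $T\in\Theta$.*

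For such a function $\sim$ has finitely many classes, so $\mathcal M$ exists. Moreover $f^p(w)$ determines $t_w$, so

$$f^p(w)=f^p(w')\ \Longrightarrow\ f(wv)=f(w'v)\ \text{ for all } v\in\Sigma^*. \tag{3}$$

**Definition 4 Strong target specification and canonical tiers** (Burness and McMullin, 2021a)
*A set $T\subseteq\Delta$ is an $x$-tier if $\ell_T(w)=\ell_T(w')$ always implies $\mathtt{cont}_f(x,w)=\mathtt{cont}_f(x,w')$. An OMTSL$_2$ function is strongly target-specified if it has an $x$-tier for every $x$. An $x$-tier is canonical if every other $x$-tier has fewer elements.*

From now on, $f$ is a total strongly target-specified OMTSL$_2$ function. We do not assume that canonical tiers exist.

## 4. Previous Learning Results

Burness and McMullin (2021a), following their single-tier paper of 2019, begin with two structural facts. The union of two $x$-tiers is an $x$-tier (their Lemma 10), so a canonical $x$-tier exists. Every proper superset of it has an extra symbol after which $x$ makes two different contributions (their Lemma 12). They then argue that a characteristic set reveals any two consecutive contributions from each state, and that this exposes such a symbol (their Lemmas 15 and 16). A quintic time bound is imported from the 2019 paper.

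We use none of these lemmas. We do keep the authors' algorithm, their characteristic set and the counting of its size, their notion of a support, and their idea that two steps from each state provide enough evidence. Learning a tier by deleting symbols from the full alphabet goes back to Jardine and Heinz (2016). Our convergence argument follows the familiar pattern for elimination learners, such as that of Valiant (1984), in which nothing correct is ever eliminated.

Burness and McMullin (2021b) later reduced the time for tier induction to quadratic by means of a prefix tree transducer; see also Burness (2022) for an extended treatment of multi-tiered maps. Our quadratic bound is thus not new, although it needs no auxiliary data structure. As we recall it, the prefix tree learner rests on the same two structural facts and also requires word-end evidence, so we claim no priority for that requirement. We have not rechecked the proofs in these two later works, and our detailed comparison is with Burness and McMullin (2021a).

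## 5. Learning Multiple Tiers

The learner first estimates $f^p$ and then prunes one tier for each $x$. Algorithms 1 and 2 are those of Burness and McMullin (2021a), up to notation and the line marked $(*)$. In that line the published version has $y\in X$ where we have $y\in I$.

```
Function estimate_fp(S):
    I ← the set of inputs of S
    X ← the set of prefixes of members of I
    Y ← { y ∈ I | yσ ∈ X for every σ ∈ Σ }                        (*)
    return { (y, lcp{ u | (w,u) ∈ S, y a prefix of w }) | y ∈ Y }
```
**Algorithm 1:** Prefix function estimation

```
Function get_tiers(S):
    P ← estimate_fp(S)
    for each x ∈ Σ ∪ {⋉} do
        H ← Δ;  keep ← ∅
        while keep ≠ H do
            for each a ∈ H do
                match ← { (y,z) ∈ P | the last H-symbol of z is a }
                if x ∈ Σ then C ← { z⁻¹u | (y,z) ∈ match, (yx,u) ∈ P }
                         else C ← { z⁻¹u | (y,z) ∈ match, (y,u) ∈ S }
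                if |C| > 1 then H ← H − {a};  keep ← ∅
                           else keep ← keep ∪ {a}
        T_x ← H
    return the tiers T_x
```
**Algorithm 2:** Tier induction

Say that $a$ *passes* its test when $|C|\le1$. The set `keep` holds the symbols that have passed since $H$ last changed. So when the while loop ends, every symbol of $H$ has passed with respect to the final $H$.

**Lemma 5 Polynomial time**
*On a sample of size $n\ge 1$, `get_tiers` halts in time $\mathcal O(|\Sigma|\,|\Delta|^2n^2)$.*

**Proof** A round of the while loop that deletes nothing is the last, so each $x$ needs at most $|\Delta|(|\Delta|+1)$ tests. Each pair in $P$ is a pair of $S$ with its output cut to a prefix, so $P$ has size at most $n$. A test scans $P$ or $S$ once per pair of $P$, which takes time $\mathcal O(n^2)$. Computing $P$ takes $\mathcal O(|\Sigma|)$ scans of $S$ per input, and so time $\mathcal O(|\Sigma|n^2)$. ■

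The next definition restates Definition 14 of Burness and McMullin (2021a).

**Definition 6 Characteristic set**
*A sample contains a characteristic set if, for every $q\in Q$, each $w_qv$ with $|v|\le2$ is an input and each $w_qv$ with $|v|=3$ is a prefix of an input. Equivalently, $w_qv\in Y$ whenever $|v|\le2$.*

Two lemmas prepare for convergence. The first says that the learner sees only true contributions, and the second says that it sees enough of them.

**Lemma 7 Exact estimation**
*For every sample of $f$, each pair $(y,z)\in P$ has $z=f^p(y)$.*

**Proof** Certainly $f^p(y)$ is a prefix of $z$. Suppose that $z$ begins with $f^p(y)d$ for some $d\in\Delta$. By the definition of $f^p$, some $f(yv)$ does not begin with $f^p(y)d$. Choose a shortest such $v$. Since $y$ is an input, $f(y)$ begins with $z$, so $v\neq\lambda$. Write $v=\sigma v'$.

If $f^p(y\sigma)=f^p(y)$, then (3) gives $f(yv)=f(yv')$, against the choice of $v$. So all strings in $f(y\sigma\Sigma^*)$ begin with $f^p(y)e$ for a single $e\in\Delta$. One of them is $f(yv)$, so $e\neq d$. But some input of the sample extends $y\sigma$, and its output begins with $z$, so $e=d$. This is a contradiction. ■

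The set computed in the test of $a$ is therefore

$$C=\{\mathtt{cont}_f(x,y)\mid y\in Y_x,\ \ell_H(y)=a\}, \tag{4}$$

where $Y_\ltimes=Y$ and $Y_\sigma=\{y\in Y\mid y\sigma\in Y\}$. Now put

$$R=\{\lambda\}\cup\{w_q\sigma\mid q\in Q,\ \sigma\in\Sigma\}.$$

Since $\lambda=w_{[\lambda]}$, a sample containing a characteristic set has $R\subseteq Y_x$ for every $x$.

**Lemma 8 Short representatives**
*Suppose that $H\subseteq\Delta$ contains an $x$-tier $T$. Then for every $w\in\Sigma^*$ there is an $r\in R$ with $\ell_H(r)=\ell_H(w)$ and $\mathtt{cont}_f(x,r)=\mathtt{cont}_f(x,w)$.*

**Proof** We use induction on $|w|$. For $w=\lambda$, take $r=\lambda$. Let $w=u\sigma$ and $b=\mathtt{cont}_f(\sigma,u)$, so that $f^p(w)=f^p(u)b$.

If $b$ has no symbol of $H$, then $u$ and $w$ agree on both $\ell_H$ and $\ell_T$. As $T$ is an $x$-tier, they also agree on the contribution of $x$. The representative of $u$ thus serves for $w$.

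If $b$ has a symbol of $H$, take $r=w_{[u]}\sigma$. By (1), $f^p(r)$ also ends in $b$, so $\ell_H(r)=\ell_H(w)$. Also by (1), $r\sim w$, so $r$ and $w$ agree on the contribution of $x$. ■

**Lemma 9 Tier convergence**
*If $S$ contains a characteristic set, then each $T_x$ returned by `get_tiers` is an $x$-tier that contains every $x$-tier. In particular, it is canonical.*

**Proof** Let $T$ be any $x$-tier; at least one exists. Initially $T\subseteq H$. While this inclusion holds, consider the test of a symbol $a\in T$. By (2), every $y$ in (4) has $\ell_T(y)=a$, so $|C|\le1$ and $a$ is kept. Hence the final $H$ contains $T$.

It remains to show that the final $H$ is an $x$-tier. Suppose that $\ell_H(w)=\ell_H(w')=a$. If $a=\lambda$, then $\ell_T(w)=\ell_T(w')=\lambda$ by (2), so $\mathtt{cont}_f(x,w)=\mathtt{cont}_f(x,w')$. If $a\in H$, then Lemma 8 and $R\subseteq Y_x$ place both contributions in the set (4). Since $a$ has passed with respect to the final $H$, they are equal. ■

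**Lemma 10 Polynomial data**
*The sample $K=\{(w_qv,f(w_qv))\mid q\in Q,\ |v|\le3\}$ has size $\mathcal O(|\Sigma|^3|Q|\,m)$, and every sample that includes $K$ contains a characteristic set.*

**Proof** The second claim is immediate from Definition 6. For the first, $K$ has at most $4|\Sigma|^3|Q|$ pairs. The path of $w_q$ in $\mathcal M$ repeats no state, so $|w_q|\le m$ and $|f^p(w_q)|\le m$. The output $f(w_qv)$ is $f^p(w_q)$ followed by at most four contributions, each of length at most $m$. Each pair thus has length $\mathcal O(m)$. ■

**Theorem 11** *With Algorithm 1 as its estimator, `get_tiers` identifies in polynomial time and data the canonical tiers of every total strongly target-specified OMTSL$_2$ function.*

**Proof** Combine Lemmas 5, 9 and 10, noting that $|\Sigma|,|Q|\le m$. ■

Both bounds are quadratic for fixed alphabets, and they stay polynomial when the alphabets vary.

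The same lemmas recover $f$ itself, a step that Burness and McMullin (2021a) only sketch. For each $x$, tabulate $\ell_{T_x}(y)\mapsto\mathtt{cont}_f(x,y)$ over $y\in Y_x$. The table can be computed by Lemma 7, is single-valued by Lemma 9, and has an entry for every value of $\ell_{T_x}$ by Lemma 8. To compute $f$, write $f^p(\lambda)$ and then look up each successive contribution, remembering the last output symbol on each tier.

We end the section by justifying the change in line $(*)$. This plays no part in the proof of Theorem 11.

**Proposition 12 The published estimator**
*Replace $y\in I$ by $y\in X$ in line $(*)$.*

1. *The resulting learner returns the canonical tiers on every sample that contains a characteristic set and whose inputs are closed under prefixes. The sample $K$ is of this kind.*
2. *For every $\Sigma$ there is a target in the class such that each of its samples extends to a sample on which the resulting learner is wrong.*

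**Proof** For the first claim, prefix closure means $X=I$, so the two learners coincide. By (1), each prefix of a string $w_q$ is first in its own class. The inputs of $K$ are therefore closed under prefixes.

For the second, let $\Delta=\{a\}$, let $f(\lambda)=\lambda$, and let $f(w)=a^{|w|+1}$ for $w\ne\lambda$. Then $f^p=f$, and all nonempty strings have the same tails. So $f$ is OMTSL$_2$ and $\{a\}$ is an $x$-tier for every $x$. The empty set is not a $\sigma$-tier, since $\sigma$ contributes $aa$ after $\lambda$ and $a$ elsewhere.

Given a sample, choose $k\ge2$ at least as large as every input length. Extend the sample so that its inputs are exactly the strings of length at most $k$ and the strings of length $k+2$. The estimate for $y$ is then $a^{|y|+1}$ when $1\le|y|\le k$, but it is $a^{k+3}$ when $|y|=k+1$. In the test of $a$ for $x=\sigma$, strings of length 1 put $a$ into $C$, and strings of length $k$ put $aa$ into $C$. The learner deletes $a$ and returns $T_\sigma=\emptyset$. ■

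## 6. Discussion and Conclusion

The learnability of independent tiers comes down to Lemma 8. As long as the hypothesis contains a valid $x$-tier, the contribution of $x$ can change only on a transition that writes a symbol of the hypothesis. It is then enough to inspect the initial state and the moment just after each transition of $\mathcal M$. Since valid symbols are never deleted, the hypothesis always contains every valid tier, and once it passes these inspections it is valid itself.

The proof also shows where its assumptions enter. The window size 2 is used in (2) and in Lemma 8, where a single transition fixes the whole tier suffix. Lemma 7 uses output orientation through (3), and it fails for general subsequential functions. For example, if $f(\lambda)=f(\sigma)=a$ for all $\sigma$ and every longer input maps to $b$, then the inputs of length at most 1 give the estimate $a$ for $f^p(\lambda)=\lambda$. Larger windows and input-oriented functions lie outside the theorem proved here, and an extension to either would need to revisit these steps.
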